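\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Mass Gap and Mixed-Order Transition\\ of Bit Strings at the Chaitin Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Gibbs ensemble of bit strings of fixed length $L$ whose energy is their prefix Kolmogorov complexity. Schmidhuber asked whether it has a second-order transition at the Chaitin point $\beta_c=\ln 2$. We show that the transition is of mixed order: there is a latent heat, but the susceptibility and the relaxation time diverge with exponents that are the same for all universal Turing machines. Our main result determines the spectral gap of the single-flip Metropolis dynamics, up to constant factors, at every fixed temperature. The gap is of order $1$ for $\beta<\beta_c$, of order $1/L$ for $\beta=\beta_c$, and of order $L^{-1-\beta/\beta_c}$ for $\beta>\beta_c$. We also find the crossover near $\beta_c$, up to constants on the cold side and up to a squared logarithm on the hot side. At the Chaitin point, the histories of the string under this dynamics, rescaled by $L$ in space and time, converge along subsequences to nontrivial continuous world sheets that are reflection positive and have exponentially decaying correlations. The full sequence does not converge, and the Hamiltonian of the dynamics has exponentially many levels of order $1/L$.
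\end{abstract}

{\small\noindent{\bf Keywords:} Chaitin's Omega, Kolmogorov Complexity, Algorithmic Thermodynamics, Phase Transition, Spectral Gap, Continuum Limit}

\section{Introduction}

Chaitin's halting probability $\Omega$ \cite{C} is the value at $\beta_c=\ln2$ of the partition function
\begin{equation}
Z_U(\beta)=\sum_{\text{halting }p}e^{-\beta\, l(p)},\label{ZU}
\end{equation}
where $U$ is a universal prefix-free Turing machine and $l(p)$ is the length of the program $p$. Schmidhuber \cite{S} examined the singularity of (\ref{ZU}) at this ``Chaitin point'' and found a first-order transition. He then asked whether the transition becomes second-order if the length $L$ of the output is held fixed. The hope behind this question is that an ensemble which is not even computable on small scales has universal and tractable behavior on large scales, perhaps that of a continuous string. He also proposed to study Hamiltonians on the space of output strings. A toy model, the ``kink machine'', supported this picture, while the universal case remained open.

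In this paper we treat the universal case. We consider the ensemble
\begin{equation}
\mu(x)=\frac{e^{-\beta K(x)}}{Z_L(\beta)},\qquad x\in\{0,1\}^L,\label{mu}
\end{equation}
where $K(x)$ is the length of the shortest program for $x$. For $\beta\ge\beta_c$, it agrees up to bounded factors with the fixed-length part of (\ref{ZU}). For $\beta<\beta_c$, the sum over all programs diverges, and (\ref{mu}) keeps only the shortest one.

We let the string evolve by Metropolis flips of single bits, each bit being updated at unit rate. The generator is equivalent to a Hamiltonian with ground state $\sum_x\sqrt{\mu(x)}\,|x\rangle$. Our main result is that, for every universal machine and every fixed $\beta>0$, its gap is
\begin{equation}
\text{gap}\ \asymp\ \left\{\begin{array}{ll}
1&\text{for }\beta<\beta_c,\\[2pt]
1/L&\text{for }\beta=\beta_c,\\[2pt]
L^{-1-\beta/\beta_c}&\text{for }\beta>\beta_c,
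\end{array}\right.\label{main}
\end{equation}
where $\asymp$ means equality up to factors that stay bounded as $L\to\infty$. One might have expected the uncomputable energy landscape $K$ to trap a local dynamics for exponentially long times. Instead, the string equilibrates in polynomial time from every initial state and at every positive temperature, and the exponents can be computed exactly.

We also answer the question about the order of the transition. There is a latent heat of one bit per site, so the transition is not second-order. Yet, as $\beta$ increases to $\beta_c$, the susceptibility and the relaxation time grow like $1/(\beta_c-\beta)$, up to logarithms, until they reach order $L$. Transitions that combine these features are said to be of mixed order.

Finally, (\ref{main}) says that space and time scale in the same way at the Chaitin point, and nowhere else. We use this to construct continuous world sheets as limits along subsequences of lengths $L$. Their time coordinate is the Euclidean time of our Hamiltonian. The conjecture in \cite{S} about a string theory concerns the computation time of the Turing machine, and we do not decide it.

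\section{Relation to Previous Work}

The thermodynamic reading of $\Omega$ is due to Tadaki \cite{Tad}, Calude and Stay \cite{CS}, and Baez and Stay \cite{BS}. Manin and Marcolli \cite{MM} use complexity as an energy for error-correcting codes. Purcell, Li and Cubitt \cite{PLC} build a Hamiltonian whose transition is located at a coupling determined by $\Omega$. In our model the location is elementary, and it is the energy that is uncomputable.

The behavior of complexity under bit flips has been studied by Buhrman, Fortnow, Newman and Vereshchagin \cite{BFNV}, by Posobin and Shen \cite{PS} for random noise, and by Kozachinskiy and Vereshchagin \cite{KV} for Hamming balls. Their estimates for flipping a fraction of the bits allow errors of order $\log L$ or larger. Such an error changes the Boltzmann weight by a power of $L$, so for (\ref{main}) we have to work with bounded errors throughout.

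Closest to our subject are two recent papers. Dikken \cite{D} assumes that a dynamics has an ensemble of the form (\ref{mu}) as its stationary state and derives an Arrhenius-type factorization of the flux through a given bottleneck. Erturk et al.\ \cite{E} sample complexity landscapes numerically. They supplement bit flips by exchange moves, noting that the two simplest strings are maximally far apart. We will see that the passage between these two strings indeed determines the order of the gap for $\beta\ge\beta_c$. We know of no earlier determination of this gap at any temperature.

Mixed-order transitions go back to Thouless \cite{Th}; see also \cite{BM}. The standard example is the Ising chain with inverse-square couplings, in which kinks have logarithmic energy, as they do here. The Hamiltonian form of a reversible dynamics is that of Rokhsar and Kivelson \cite{RK,He}.

Several of our tools are borrowed. The low-temperature bound uses the method of flows \cite{Si}, with an integrable weight on a noise parameter as in \cite{IHV}. The flow is a broadened version of the kinks of \cite{S}. The high-temperature bound is a semigroup interpolation \cite{BGL} of Bellman type. It was suggested by the Coifman--Rochberg theorem \cite{CR} that powers $s<1$ of maximal functions are good weights. Tightness of the world sheets follows from the Lyons--Zheng decomposition \cite{LZ}.

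\section{Bit Strings of Fixed Length}

We write $\lg=\log_2$ and
$$s=\beta/\beta_c,\qquad \delta=|s-1|,\qquad\text{so that}\qquad \mu(x)\propto2^{-sK(x)} .$$
We fix any $S\ge2$ and assume $1/S\le s\le S$ and $L\ge2$. Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ and $O(1)$ are positive and depend only on $U$ and $S$. Averages $\langle\cdot\rangle$ and variances refer to $\mu$, and $\lambda$ is the uniform distribution on $\{0,1\}^L$.

An edge $e$ is a pair of strings that differ in one bit. We orient it from bit value 0 to bit value 1, and write $\nabla_ef$ for the increment of $f$ along it. The Metropolis dynamics jumps from $x$ to each neighbor $y$ at rate $\min\{1,\mu(y)/\mu(x)\}$. Its Dirichlet form and relaxation time are \cite{LP}
\begin{equation}
\cE(f)=\sum_e\min_{z\in e}\mu(z)\,(\nabla_ef)^2,\qquad
\tau=\sup_{f\ \text{non-constant}}\frac{\Var f}{\cE(f)} .\label{tau}
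\end{equation}
Equivalently, let $H$ be the symmetric matrix whose nonzero entries are
$$\langle x|H|y\rangle=-2^{-s|K(x)-K(y)|/2},\qquad
\langle x|H|x\rangle=\sum_{y}\min\{1,2^{s(K(x)-K(y))}\},$$
with $y$ a neighbor of $x$. For $\psi=f\sqrt\mu$ we have $\langle\psi|H|\psi\rangle=\cE(f)$. Thus $H$ has the unique ground state $\sqrt\mu$, of energy zero, and its gap is $1/\tau$.

Two more definitions are needed to describe the crossover. For a string or an integer $y$, let
$$k(y)=K\big(y\,|\,L,K(L)\big),\qquad m(y)=2^{-k(y)},$$
where the conditional prefix complexity is defined with a fixed universal machine. We introduce the length scales
\begin{equation}
\xi=\text{the largest power of 2 not exceeding }\min\{L,\max\{1,1/\delta\}\},\qquad
\hat\xi=\xi\cdot m(\xi).\label{xi}
\end{equation}
Roughly, $\xi$ is the number of random bits whose free energy is of order one. The factor $m(\xi)$ is at most a logarithmic correction, see (\ref{xihat}).

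\begin{theorem}\label{gap}
Uniformly in $L\ge2$ and $s\in[1/S,S]$,
\begin{align}
\tau&\asymp L^{1+s}/\hat\xi&&\text{for }s\ge1,\label{cold}\\
c\,\xi\le\tau&\le C\,\xi\lg^2(2\xi)&&\text{for }s\le1,\label{hot}\\
\tau&\asymp L&&\text{for }|s-1|\le1/L.\label{window}
\end{align}
\end{theorem}

The proof is in sections 6 and 7. For fixed $s\ne1$, both $\xi$ and $\hat\xi$ are of order one, and we obtain (\ref{main}). The lower bounds on $\tau$ hold for every single-flip dynamics that is reversible for $\mu$ and has rates at most 1, because its Dirichlet form is at most $\cE$.

Starting from $x$, the total variation distance to $\mu$ at time $t$ is at most $\mu(x)^{-1/2}e^{-t/\tau}$ \cite{LP}. By (\ref{simple}) and (\ref{norm}) below, $\mu(x)\ge c\,2^{-SL}$. The mixing time from any initial string is therefore $O(L\tau)$.

\section{Universality}

We use two standard theorems of algorithmic information theory \cite{LV}.
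\begin{enumerate}
\item {\it Coding theorem.} Given $(L,K(L))$, the function $m$ can be computably approximated from below, and its sum is at most 1. If $\nu\ge0$ can be approximated from below by a fixed algorithm that is given $(L,K(L))$, and its sum is uniformly bounded, then $\nu\le Cm$. Moreover, $\sum_{U(p)=x}2^{-l(p)}\le C2^{-K(x)}$.
\item {\it Symmetry of information.} For $x\in\{0,1\}^L$, we have $K(x)=K(L)+k(x)+O(1)$.
\end{enumerate}
By the second theorem, $\mu(x)\asymp m(x)^s/\sum_ym(y)^s$. Here and below, sums over strings run over $\{0,1\}^L$. Bounded changes of the weights change (\ref{tau}) by bounded factors \cite{HS}, as one sees from $\Var f=\min_a\langle(f-a)^2\rangle$. With $m_e=\min_{z\in e}m(z)$, we thus have
\begin{equation}
\tau\asymp\sup_f\frac{\min_a\sum_xm(x)^s(f(x)-a)^2}{\sum_em_e^s\,(\nabla_ef)^2}.\label{var}
\end{equation}

Our proofs use $\mu$ only through this comparison with $m$. All results therefore hold for any energy of the form $K+O(1)$. For $s\ge1$, this includes the energy $K_\beta$ of \cite{S}, which counts all programs for $x$, because
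$$2^{-sK(x)}\ \le\ e^{-\beta K_\beta(x)}=\sum_{U(p)=x}2^{-s\,l(p)}\ \le\ 2^{-\delta K(x)}\cdot C2^{-K(x)} .$$
For $s<1$ this sum is infinite, since padding gives $2^n$ programs for $x$ of length $n+O(\lg n)$.

Let us collect the properties of $m$ that we need. First,
\begin{equation}
m(x)\ge c\,2^{-L}\ \ \text{for all }x\in\{0,1\}^L,\qquad
m(y)\ge c\ \ \text{if a fixed algorithm computes $y$ from $L$}.\label{simple}
\end{equation}
Second, $2^{b'}$ can be specified by $2^b$ and the integer $b'-b$. Hence, for integers $b,b'\ge0$,
\begin{equation}
m(2^b)\le C(1+|b-b'|)^2\,m(2^{b'}),\qquad\text{and so}\qquad m(2^b)\ge c\,(1+b)^{-2}.\label{slow}
\end{equation}
Since $\delta\xi\le S$, it follows that
\begin{equation}
c\le\frac{c'\,\xi}{\lg^2(2\xi)}\le\hat\xi\le\xi,\qquad
\Big(\frac{2^\xi}{m(\xi)}\Big)^{\delta}\le C,\qquad
\hat\xi\asymp L\ \ \text{if }\delta\le1/L.\label{xihat}
\end{equation}

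The third property is the one that prevents trapping: $m$ dominates its own image under every computable random map. Let $Q_\xi$ be a Markov kernel on $\{0,1\}^L$ that a fixed algorithm computes from $L$ and a power of two $\xi\le L$. Then
\begin{equation}
\sum_xm(x)\,Q_\xi(x,z)\ \le\ C\,\frac{m(z)}{m(\xi)}.\label{closure}
\end{equation}
This is the coding theorem applied to $\nu(z)=\sum_{\xi}m(\xi)\sum_xm(x)Q_\xi(x,z)$.

Lastly, we need two sums, which are estimated in appendix A1. For $h\in\{1,2\}$ and a constant $b_0$,
\begin{equation}
\sum_{0\le b\le\lg L+b_0}2^{hb}\,e^{-\delta2^b/4}\,m(2^b)\ \le\ C\,\xi^h\,m(\xi).\label{dyadic}
\end{equation}
If $r_0$ is either $0$ or $\lceil\lg L\rceil$, and $\rho(x)=\max\{1,k(x)-r_0\}$, then
\begin{equation}
\sum_xm(x)\,\rho(x)\,2^{-\delta\rho(x)}\ \le\ C\,\hat\xi.\label{count}
\end{equation}

\section{Critical Behavior}

We begin with the equilibrium properties. Define the magnetization $M(x)=\sum_j(-1)^{x_j}$ and the susceptibility $\chi=\Var(M)/L$. Let $K_{\min}$ be the minimum of $K$ on $\{0,1\}^L$.

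\begin{theorem}\label{static}
Uniformly in $L\ge2$ and $s\in[1/S,S]$:
\begin{enumerate}
\item[(a)] $Z_L\asymp2^{-sK(L)+L\max\{0,1-s\}}$.
\item[(b)] For $s\le1$, we have $\chi\asymp\hat\xi$.
\item[(c)] For $s\ge1$, we have $\mu(0^L)\asymp\mu(1^L)\asymp1$, $\ \chi\asymp L$, and $\ 1+\langle K\rangle-K_{\min}\asymp\hat\xi$.
\end{enumerate}
\end{theorem}

\begin{proof}
We will repeatedly use that
\begin{equation}
\Var f\ge d^2\mu(A)\mu(A')\qquad\text{if $f\le0$ on $A'$ and $f\ge d>0$ on $A$.}\label{two}
\end{equation}

(a) For $s\ge1$, we have $c\le m(0^L)^s\le\sum_xm(x)^s\le1$. For $s\le1$, H\"older's inequality gives $\sum_{x\in A}m(x)^s\le|A|^\delta m(A)^s$ for every set $A$, while (\ref{simple}) gives $\sum_xm(x)^s\ge c\,2^{\delta L}$. Hence
\begin{equation}
\sum_xm(x)^s\asymp2^{L\max\{0,1-s\}},\label{norm}
\end{equation}
which proves (a). The same estimates show that
\begin{equation}
c\,\lambda(A)\le\mu(A)\le C\,\lambda(A)^\delta\,m(A)^s\qquad\text{for }s\le1.\label{holder}
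\end{equation}

(b) Put $u=M/\sqrt L$ and $A_b=\{2^b\le u^2<2^{b+1}\}$ for $0\le b\le\lg L$. These sets are disjoint and computable, so $m(A_b)\le Cm(2^b)$ by the coding theorem. Hoeffding's inequality gives $\lambda(A_b)\le2e^{-2^b/2}$, and (\ref{slow}) gives $1/m(2^b)\le Ce^{2^b/4}$. By (\ref{holder}),
$$\mu(A_b)\le C\,e^{-\delta2^b/2}\,m(2^b)^{1-\delta}\le C\,e^{-\delta2^b/4}\,m(2^b).$$
Summing with (\ref{dyadic}), we get
\begin{equation}
\chi\le\langle u^2\rangle\le C\,\hat\xi.\label{u2}
\end{equation}

For the lower bound, let $A=\{u\ge\sqrt\xi/2\}$. Cut the string into $\xi$ blocks of lengths $n\ge L/(2\xi)$. Under $\lambda$, each block has magnetization at least $\sqrt{n/2}$ with probability at least $1/24$, by the Paley--Zygmund inequality and symmetry. Thus $\lambda(A)\ge24^{-\xi}$. As $A$ is computable from $L$ and $\xi$, its elements satisfy $m(x)\ge c\,m(\xi)/|A|$. Using (\ref{norm}) and $\delta\xi\le S$,
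\begin{equation}
\mu(u\ge\sqrt\xi/2)\ \ge\ c\,\lambda(A)^\delta\,m(\xi)^s\ \ge\ c\,m(\xi).\label{tail}
\end{equation}
Also, $\mu(u\le0)\ge c$ by (\ref{holder}). Now (\ref{two}) yields $\chi\ge c\,\hat\xi$.

(c) By (\ref{norm}), $\mu\asymp m^s$. The first two claims follow from (\ref{simple}), (\ref{two}) and $|M|\le L$. Next, $K-K_{\min}$ is nonnegative and equals $k+O(1)$, so it suffices to estimate $\langle1+k\rangle$. The upper bound is (\ref{count}) with $r_0=0$. For the lower bound, consider the $2^\xi$ strings that end in $0^{L-\xi}$. Each has $m\ge c\,2^{-\xi}m(\xi)$, and at least half of them have $k\ge\xi-1$. By (\ref{xihat}),
$$\langle1+k\rangle\ \ge\ c\,\xi\,2^{\xi}\big(2^{-\xi}m(\xi)\big)^{1+\delta}\ \ge\ c\,\hat\xi.\qedhere$$
\end{proof}

Since $K(L)=O(\lg L)$, the free energy per site tends to $\min\{0,1-1/s\}$. The energy per site therefore jumps from 0 to 1 at the Chaitin point. At the same time, the transition has critical precursors on both sides. For $1/L\le\delta\le1/2$, the susceptibility of the hot phase and the excitation energy of the cold phase are both of order $\hat\xi$, which is $1/\delta$ up to a squared logarithm. Part (c) also shows that long-range order survives at $s=1$.

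\section{Wide Kinks and the Gap at Low Temperature}

In this section, $s=1+\delta\ge1$, and we prove (\ref{cold}). The picture behind the proof is as follows. A string can be erased by sweeping a kink through it. A sharp kink at a typical position costs $\lg L$ bits, so it has weight $L^{-s}$, and it must make $L$ steps. This suggests $\tau\approx L^{1+s}$. Near the critical point, it is cheap to widen the kink to a window of $\xi$ random bits. They flip in parallel, which gains a factor $\xi$. Specifying the width costs a factor $m(\xi)$.

\medskip\noindent{\bf Upper bound on $\tau$.} Divide the sites into consecutive blocks $I_1,\dots,I_B$ of length $\xi$, the last one possibly shorter, so that $B\le2L/\xi$. For $p\in[0,1]$, let $P_{b,p}(x,\cdot)$ be the law of the following random string. Start from $x$, set all bits in $I_1,\dots,I_{b-1}$ to 0, and set each bit in $I_b$ to 0 independently with probability $p$. Then $P_{b,1}=P_{b+1,0}$, and these laws interpolate between $x$ and $0^L$.

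Fix $x$. If $e=\{z,z'\}$ is an edge in a direction $j\in I_b$ with $x_j=1$, put $q_{b,p}(e)=P_{b,p}(x,z)+P_{b,p}(x,z')$. For all other edges, put $q_{b,p}(e)=0$. Because the bits are independent,
$$\partial_p\sum_zP_{b,p}(x,z)f(z)=-\sum_eq_{b,p}(e)\,\nabla_ef,\qquad\sum_eq_{b,p}(e)\le|I_b| .$$
If $q=q_{b,p}(e)>0$, the two endpoints of $e$ have probabilities $pq$ and $(1-p)q$. Hence
$$p(1-p)\,q_{b,p}(e)\le\min_{z\in e}P_{b,p}(x,z).$$

We integrate over $p$, sum over $b$, and apply the Cauchy--Schwarz inequality with the weight $w(p)=(p(1-p))^{-1/2}$. Note that $\int_0^1w\,dp=\pi$ and $1/w=p(1-p)\,w$. This gives
\begin{align}
\big(f(x)-f(0^L)\big)^2
&\le\Big(\sum_b\int_0^1w\sum_eq_{b,p}(e)\,dp\Big)\Big(\sum_b\int_0^1\frac1w\sum_eq_{b,p}(e)\,(\nabla_ef)^2\,dp\Big)\notag\\
&\le\pi^2LB\,\sum_e(\nabla_ef)^2\,\min_{z\in e}Q_\xi(x,z),\label{flow}
\end{align}
where
$$Q_\xi=\frac1{\pi B}\sum_{b=1}^B\int_0^1w(p)\,P_{b,p}\,dp$$
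is a Markov kernel that is computable from $L$ and $\xi$.

If $Q_\xi(x,z)>0$, then $z$ is determined by $x$, $\xi$, a block number, and the contents of that block. So $k(z)\le k(x)+k(\xi)+\lg L+\xi+O(1)$. By (\ref{xihat}), this implies $m(x)^\delta\le CL^\delta m(z)^\delta$. Together with (\ref{closure}), we find
$$\sum_xm(x)^s\,Q_\xi(x,z)\ \le\ CL^\delta m(z)^\delta\sum_xm(x)\,Q_\xi(x,z)\ \le\ \frac{CL^\delta}{m(\xi)}\,m(z)^s .$$
We now multiply (\ref{flow}) by $m(x)^s$ and sum over $x$. For each edge, we use the last bound at the endpoint with the smaller value of $m$. The result is
$$\sum_xm(x)^s\big(f(x)-f(0^L)\big)^2\ \le\ \frac{CL^{2+\delta}}{\xi\,m(\xi)}\,\sum_em_e^s\,(\nabla_ef)^2 .$$
By (\ref{var}), $\tau\le CL^{1+s}/\hat\xi$.

\medskip\noindent{\bf Lower bound on $\tau$.} We must show that all routes from $0^L$ to $1^L$, taken together, are no better than the wide kink. We use the edge-isoperimetric inequality \cite{Ha}: any $n$ vertices of the cube span at most $\frac12n\lg n$ edges.

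Let $V$ be a set of strings, listed as $v_1,v_2,\dots$ in order of decreasing $m$. Let $e_n$ be the number of edges among the first $n$ of them, so that $e_n\le\frac12n\lg n\le\sum_{j\le n}\lg j$. Summation by parts gives
\begin{equation}
\sum_{e\subset V}m_e^s=\sum_n(e_n-e_{n-1})\,m(v_n)^s\ \le\ \sum_n\lg n\cdot m(v_n)^s,\qquad\text{where}\quad n\,m(v_n)\le m(V).\label{iso}
\end{equation}

For $0\le i<L$, let $V_i$ be the set of strings with $i$ or $i+1$ ones. Since $\sum_im(V_i)\le2$, the set $G=\{i:m(V_i)\le4/L\}$ has at least $L/2$ elements. Let $\rho$ be as in (\ref{count}), with $r_0=\lceil\lg L\rceil$. For $i\in G$, the $n$-th string $v$ of $V_i$ satisfies $0\le\lg n\le k(v)-\lg L+2$. Therefore
$$\lg n\le4\rho(v)\qquad\text{and}\qquad k(v)\ge\lg L+\rho(v)-3 .$$
Each string lies in at most two of the $V_i$. Thus (\ref{iso}) and (\ref{count}) give
$$\sum_{i\in G}\ \sum_{e\subset V_i}m_e^s\ \le\ CL^{-\delta}\sum_xm(x)\,\rho(x)\,2^{-\delta\rho(x)}\ \le\ CL^{-\delta}\,\hat\xi .$$

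Now let $f(x)$ be the fraction of elements of $G$ that are smaller than the number of ones in $x$. Its increment is at most $2/L$ on the edges in the last sum, and zero on all others. Hence $\cE(f)\le CL^{-2-\delta}\hat\xi$. As $f(0^L)=0$ and $f(1^L)=1$, we have $\Var f\ge c$. This shows $\tau\ge cL^{1+s}/\hat\xi$ and completes the proof of (\ref{cold}).

In particular, $\tau\asymp L$ at $s=1$. For $|s-1|\le1/L$, (\ref{simple}) gives $m^s\asymp m$ on $\{0,1\}^L$, so (\ref{window}) follows from (\ref{var}).

\medskip
Combining (\ref{cold}) with theorem \ref{static}(c), we obtain a relation between the relaxation time and the mean energy:
$$\tau\cdot\big(1+\langle K\rangle-K_{\min}\big)\ \asymp\ L^{2}\cdot L^{\delta}\qquad\text{for }1\le s\le S .$$
The factor $L^\delta$ comes from the free energy of the position of the kink. It becomes of order one at $\delta\sim1/\lg L$. This is the scale at which kinks appear in the toy model of \cite{S}, which therefore identifies a true crossover of every universal machine.

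\section{The Gap at High Temperature}

We now take $s=1-\delta\le1$ and prove (\ref{hot}).

\medskip\noindent{\bf Lower bound on $\tau$.} Let $f=\max\{u,0\}^2$, with $u=M/\sqrt L$ as before. By (\ref{two}) and (\ref{tail}), $\Var f\ge c\,\xi^2m(\xi)$. A flip changes $u$ by $2/\sqrt L$, and so it changes $f$ by at most $4(|u|+1)/\sqrt L$. By (\ref{u2}),
$$\cE(f)\le C\big(1+\langle u^2\rangle\big)\le C\,\xi\,m(\xi).$$
The factors $m(\xi)$ cancel, and $\tau\ge c\,\xi$.

\medskip\noindent{\bf Upper bound on $\tau$.} In view of (\ref{window}), we may assume $\delta>1/L$, so that $\xi\le1/\delta<2\xi$. We need a bound that is independent of $L$, which (\ref{flow}) cannot provide. Instead, we apply noise to the weight and to the test function at the same time.

Let $T_t$ be the symmetric Markov semigroup that flips each bit at unit rate. At time $t>0$, a bit differs from its initial value with probability $p$, where
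$$p=\tfrac12(1-e^{-2t}),\qquad\text{and we put}\quad\ell=\ln(1/p)\in(\ln2,\infty).$$
Given $f$, let $\bar f$ be its mean under $\lambda$, and define
$$Y_t=T_tm,\qquad N_t=T_t(f-\bar f),\qquad\Psi(t)=\sum_xY_t(x)^s\,N_t(x)^2 .$$
Then $\Psi(0)$ bounds the numerator of (\ref{var}), and $\Psi(\infty)=0$. The generator $\Delta$ of $T_t$ satisfies $\sum_xg\,\Delta h=-\sum_e\nabla_eg\,\nabla_eh$. Consequently,
\begin{equation}
\Psi(0)=\int_0^\infty\sum_e\Gamma_e\;dt,\qquad
\Gamma_e=s\,\nabla_e(Y_t^{s-1}N_t^2)\,\nabla_eY_t+2\,\nabla_e(Y_t^sN_t)\,\nabla_eN_t .\label{Gamma}
\end{equation}

The transition probabilities of $T_t$ to the two endpoints of an edge differ by a factor of at most $1/p=e^\ell$. The same then holds for the values of $Y_t$. In appendix A2, we use this and the strict concavity of $Y^s$ to show that
\begin{equation}
\Gamma_e\ \le\ C\,e^{s\ell}\Big(1+\frac1{\delta\ell}\Big)\,y_t(e)^s\,(\nabla_eN_t)^2,\qquad y_t(e)=\min_{z\in e}Y_t(z).\label{twopoint}
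\end{equation}

Next, we move the noise from the test function onto the weight. Identify the edges in a direction $j$ with $\{0,1\}^{L-1}$, and let $T_t'$ be the noise on these $L-1$ bits. We have $\nabla_eN_t=e^{-2t}\,T_t'(\nabla f)(e)$. By Jensen's inequality and the symmetry of $T_t'$,
$$\sum_{e\parallel j}y_t(e)^s\,(\nabla_eN_t)^2\ \le\ e^{-4t}\sum_{e\parallel j}(\nabla_ef)^2\ T_t'(y_t^s)(e).$$
The minimum $y_t$ is at most any weighted average of $Y_t$ over the $j$-th bit. Hence, for either endpoint $z$ of $e$,
$$T_t'(y_t^s)(e)\ \le\ \big(T_t'y_t(e)\big)^s\ \le\ \big(T_tY_t(z)\big)^s=\big(T_{2t}m(z)\big)^s .$$
We choose an endpoint $z_e$ with $m(z_e)=m_e$. Since $e^{-4t}dt\le dp=e^{-\ell}|d\ell|$, we arrive at
\begin{equation}
\Psi(0)\ \le\ C\sum_e(\nabla_ef)^2\int_{\ln2}^\infty e^{-\delta\ell}\Big(1+\frac1{\delta\ell}\Big)\big(T_{2t}m(z_e)\big)^s\,d\ell,\label{almost}
\end{equation}
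where $t$ is regarded as a function of $\ell$.

To apply the coding theorem, we need a weight that does not depend on $\delta$. Let $\omega(\ell)$ be the probability density on $(\ln2,\infty)$ proportional to $1/(\ell\ln^2(2+\ell))$. From $\ln(2+\ell)\le\ln(2/\delta)+\delta\ell$, we get
$$e^{-\delta\ell}\Big(1+\frac1{\delta\ell}\Big)\ \le\ \frac C\delta\,e^{-\delta\ell}(1+\delta\ell)\ln^2(2+\ell)\ \omega(\ell)\ \le\ \frac C\delta\,\ln^2\!\Big(\frac2\delta\Big)\ \omega(\ell).$$
The function $\nu=\int\omega\,T_{2t}m\,d\ell$ can be approximated from below and has sum at most 1. Thus $\nu\le Cm$, and by Jensen's inequality
$$\int\omega(\ell)\,\big(T_{2t}m(z_e)\big)^s\,d\ell\ \le\ \nu(z_e)^s\ \le\ C\,m_e^s .$$
Inserting this into (\ref{almost}) and (\ref{var}) gives $\tau\le C\delta^{-1}\ln^2(2/\delta)\le C\xi\lg^2(2\xi)$. This completes the proof of theorem \ref{gap}.

\section{The World Sheet}

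Let $(X_t)_{t\in\mathbb R}$ be the stationary Metropolis process. We read each bit string as a walk with steps $\pm1$ and rescale its height, its length and the time by $L$. With
$$h_j(x)=\frac1L\sum_{i\le j}(-1)^{x_i},\qquad\text{we put}\qquad\Phi_L\Big(\frac jL,\frac nL\Big)=h_j(X_n)$$
for $0\le j\le L$ and $n\in\mathbb Z$, and interpolate bilinearly. This defines a random continuous function $\Phi_L(\sigma,\theta)$ on the strip $[0,1]\times\mathbb R$. By a {\it limit} we mean a limit in law, for locally uniform convergence, along a sequence $L\to\infty$ at fixed $s$.

\begin{theorem}\label{sheet}
For every fixed $s>0$, the laws of $\Phi_L$ are tight. For $s<1$, every limit is zero. For $s>1$, every limit is constant in $\theta$. For $s=1$, every limit $\Phi$ has the following properties.
\begin{enumerate}
\item[(a)] Its law is invariant under translations in $\theta$ and under the reflection $R:\theta\mapsto-\theta$. It is reflection positive: $\mathbb E[F(\Phi)F(R\Phi)]\ge0$ for every real bounded continuous $F$ that depends only on times $\theta\ge0$.
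\item[(b)] If $F$ and $F'$ are bounded and continuous and depend only on times $\le0$ and $\ge\theta$ respectively, where $\theta\ge0$, then
$$|\Cov(F,F')|\le e^{-c\theta}\sqrt{\Var F\,\Var F'}.$$
On the other hand, $\Cov(\Phi(1,0),\Phi(1,\theta))\ge c\,e^{-C\theta}$.
\item[(c)] The law of $\Phi(\cdot,0)$ has an atom at every piecewise linear 1-Lipschitz function with rational vertices that vanishes at $0$.
\end{enumerate}
For $s=1$, the full sequence $\Phi_L$ does not converge in law.
\end{theorem}

\begin{proof}
Tightness is shown in appendix A3. It allows us to pass from grid points to arbitrary points in what follows.

For $s<1$, (\ref{holder}) and Hoeffding's inequality give $\mu(|h_j|>\eta)\le Ce^{-\delta\eta^2L/2}$ for every $\eta>0$, so the limit vanishes. For $s>1$, we apply (\ref{iso}) to the whole cube and get $\sum_em_e^s\le\sum_nn^{-s}\lg n<\infty$. Thus $\cE(h_j)\le C_sL^{-2}$. By the spectral theorem,
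$$\mathbb E\big(h_j(X_t)-h_j(X_0)\big)^2\le2t\,\cE(h_j),$$
which tends to zero for $t=O(L)$.

Now let $s=1$. By stationarity and reversibility, the law of $\Phi_L$ is invariant under $R$ and under translations by multiples of $1/L$. Given $X_0$, the future and the reflected past are independent and identically distributed. Hence
$$\mathbb E[F(\Phi_L)F(R\Phi_L)]=\mathbb E\big[\mathbb E[F(\Phi_L)\,|\,X_0]^2\big]\ge0 .$$
Passing to the limit gives (a).

By the Markov property, the first inequality in (b) holds for $\Phi_L$ with the factor $e^{-\lfloor\theta L\rfloor/\tau}$, and $\tau\le CL$ by theorem \ref{gap}. For the second, Jensen's inequality for the spectral measure of $h_L-\langle h_L\rangle$ gives
$$\Cov\big(h_L(X_0),h_L(X_t)\big)\ \ge\ \Var(h_L)\,\exp\{-t\,\cE(h_L)/\Var(h_L)\}.$$
Here $\cE(h_L)\le2/L$, and $\Var(h_L)\ge c$ by theorem \ref{static}(c). We take $t=\lfloor\theta L\rfloor$.

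For (c), let $\gamma$ be such a function. Consider the walk that steps up whenever it is below $\gamma$, and down otherwise. It stays within $O(1/L)$ of $\gamma$. Its bit string is computable from $L$, so it has probability at least some $c_\gamma>0$. In the limit, every closed ball around $\gamma$ therefore has probability at least $c_\gamma$.

Finally, let $v_0,v_1,\dots$ be a computable list of distinct rationals in $[-1,1]$. If $L$ is an odd multiple of $2^i$, consider the string that consists of $\lfloor L(1+v_i)/2\rfloor$ zeros followed by ones. One algorithm computes it from $L$ for all $i$, so its probability is at least a constant $c$ that is independent of $i$. If $\Phi_L(1,0)$ converged in law along all $L$, the limit would have an atom of mass at least $c$ at every $v_i$. This is impossible.
\end{proof}

Thus the string collapses in the hot phase and freezes in the cold phase. At the Chaitin point it fluctuates on macroscopic scales, with a finite and nonzero correlation time.

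\section{Comparison with Field Theory}

Reflection positivity is the condition that lets one read a Euclidean measure as a quantum system \cite{OS}. Moreover, a gap of order $1/L$ is what a conformal field theory on an interval of length $L$ would have. It is natural to ask how far this analogy goes. In a conformal theory with discrete spectrum, the number of levels below $C/L$ does not grow with $L$. Our Hamiltonian behaves differently.

\begin{theorem}\label{levels}
For $s=1$ and $L>40$, $H$ has at least $\frac12e^{L/8}$ eigenvalues, counted with multiplicity, in $[0,C/L]$. All but one of them are at least $c/L$.
\end{theorem}

\begin{proof}
Construct a code of minimum distance at least $L/4$ by the greedy algorithm. By Hoeffding's inequality, a Hamming ball of radius $L/4$ covers at most a fraction $e^{-L/8}$ of the cube, so the code has $n\ge e^{L/8}$ words. It is computable from $L$, and hence each word $x$ has $\mu(x)\ge c/n$.

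The balls of radius $L/10+1$ around the words are disjoint. At least $n/2$ of them therefore have probability at most $2/n$. For their centers $x$, let $f_x(z)=\max\{0,1-10\,d(x,z)/L\}$, where $d$ is the Hamming distance. Every edge on which $f_x$ changes lies in the ball around $x$, so
$$\cE(f_x)\ \le\ L\cdot\frac{100}{L^2}\cdot\frac2n\ \le\ \frac CL\,\langle f_x^2\rangle .$$
The $f_x$ are orthogonal both in $L^2(\mu)$ and with respect to $\cE$. The first claim follows from the min-max principle. The second is (\ref{window}).
\end{proof}

The world sheets of theorem \ref{sheet} also differ from those of a free string. By (c), they are not Gaussian. They are Lipschitz in $\sigma$, whereas by (b) the mean square increments of $\Phi(1,\cdot)$ over short times are of order $\theta$.

\section{Outlook}

At fixed output length, the Chaitin point is a transition of mixed order. It has a latent heat, but also a diverging scale $\xi$, critical slowing down, and continuum limits along subsequences. The exponents are exact and independent of the universal machine. In theorem \ref{static} and in (\ref{cold}), the approach to the critical point depends on uncomputable data only through the factor $m(\xi)$, the algorithmic probability of the scale itself. To this extent, the hope expressed in \cite{S} for a tractable macroscopic description is realized.

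Three questions remain. The first is the exact order of $\tau/\xi$ on the hot side, which we have located only between a constant and $\lg^2(2\xi)$. The second is the worst-case mixing time at the Chaitin point, which by theorem \ref{gap} lies between orders $L$ and $L^2$. The third is a classification of the limiting world sheets. We have shown that they depend on the sequence of lengths, because $L$ itself can carry information. We do not know whether any of them is a Markov process that solves a stochastic field equation.

\section*{Appendix A: Supplementary Estimates}

In A1 we estimate the two sums of section 4. In A2 we prove the inequality for a single edge that was used in section 7, and in A3 the tightness claimed in section 8.

\subsection*{A1. Two Sums}

To prove (\ref{dyadic}), write $2^b=2^i\xi$. By (\ref{slow}), the $b$-th term is at most
$$C\,\xi^hm(\xi)\cdot2^{hi}\,(1+|i|)^2\,e^{-\delta\xi2^i/4}.$$
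The sum of the factor after the dot over $i\le0$ is bounded. By (\ref{xi}), either $\delta\xi>1/2$ or $\xi>L/2$. In the first case, the sum over $i>0$ is bounded because of the exponential. In the second case, it has at most $b_0+1$ terms.

To prove (\ref{count}), note that $\rho(x)\le L+O(1)$ by (\ref{simple}). Let $\nu(2^b)$ be the sum of $2^{-l(p)}$ over all programs $p$ that halt on the condition $(L,K(L))$ and satisfy
$$2^b\le\max\{1,l(p)-r_0\}<2^{b+1}.$$
It can be approximated from below, and $\sum_b\nu(2^b)\le1$ by Kraft's inequality. Hence $\nu(2^b)\le Cm(2^b)$. Considering shortest programs, we see that the strings with $2^b\le\rho(x)<2^{b+1}$ have total $m$-weight at most $\nu(2^b)$. They contribute at most $C\,2^b\,2^{-\delta2^b}m(2^b)$ to (\ref{count}), and it remains to apply (\ref{dyadic}).

\subsection*{A2. A Two-Point Inequality}

Here we prove (\ref{twopoint}). The expression $\Gamma_e$ in (\ref{Gamma}) is symmetric in the two endpoints. Write the values of $(Y_t,N_t)$ there as $(Y,N-D)$ and $(rY,N)$, where $r=e^{-v}$ and $0\le v\le\ell$. Expanding, we get
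$$\Gamma_e/Y^s=-A\,N^2-2A'\,ND+\big(2+s(1-r)\big)D^2,$$
with
$$A=s(1-r)(r^{-\delta}-1)\ \ge\ s(1-r)\,\delta v,\qquad 0\le A'=s(1-r)+1-r^s\ \le\ 2(1-r).$$
For $v>0$, we maximize over $N$ and use $(1-e^{-v})/v\le2/(1+v)$:
$$\Gamma_e\ \le\ \Big(3+\frac{A'^2}{A}\Big)Y^sD^2\ \le\ \Big(3+\frac{8}{s\delta(1+v)}\Big)Y^sD^2 .$$
The final bound also holds for $v=0$, where $\Gamma_e=2Y^sD^2$. Now $Y^s=e^{sv}y_t(e)^s$ and $D^2=(\nabla_eN_t)^2$. Since $s\ge1/S$,
$$\frac{1+\ell}{1+v}\le1+\ell-v\le S\,e^{s(\ell-v)},\qquad\text{so that}\qquad\frac{e^{sv}}{1+v}\le\frac{S\,e^{s\ell}}{\ell}.$$
Together with $e^{sv}\le e^{s\ell}$, this gives (\ref{twopoint}).

\subsection*{A3. Tightness}

Let $\mathcal L$ be the Metropolis generator, $h=h_j$, and $t\ge1$. Define
$$W_t=h(X_t)-h(X_0)-\int_0^t\mathcal Lh(X_{t'})\,dt',\qquad
\hat W_t=h(X_0)-h(X_t)-\int_0^t\mathcal Lh(X_{t'})\,dt' .$$
The process $W$ is a martingale, and by reversibility $\hat W_t$ has the same law as $W_t$. Moreover, $h(X_t)-h(X_0)=(W_t-\hat W_t)/2$. This is the decomposition of \cite{LZ}.

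The quadratic variation of $W$ is the sum of its squared jumps. It is at most $4J/L^2$, where the number $J$ of attempted flips up to time $t$ is Poisson with mean $Lt\ge1$. The Burkholder--Davis--Gundy inequality \cite{Ka} gives
$$\mathbb E\big(h(X_t)-h(X_0)\big)^8\ \le\ \mathbb E\,W_t^8\ \le\ CL^{-8}\,\mathbb E\,J^4\ \le\ C\,(t/L)^4 .$$
Thus, on the grid,
$$\mathbb E\,|\Phi_L(\sigma,\theta)-\Phi_L(\sigma,\theta')|^8\le C\,|\theta-\theta'|^4 .$$
By linear interpolation and the triangle inequality in $L^8$, this extends to all $\sigma,\theta,\theta'$ with a larger constant. In addition, $\Phi_L$ is 1-Lipschitz in $\sigma$ and vanishes at $\sigma=0$. As the exponent 4 exceeds the dimension 2, the Kolmogorov--Chentsov criterion \cite{Ka} shows that the laws of $\Phi_L$ are tight.

\end{document}
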